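\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Iso}{Iso}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{deduction}{Deduction Rule}

\title{\Large\textsc{Ciphering and Coset Intersection}\\ \textsc{for Permutation Groups in Random Position}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\begin{center}\textbf{Abstract}\end{center}
\noindent
Deciding whether two labelled trees agree up to a renaming of their labels is graph isomorphism complete, yet it is observed to be fast on shuffled labels. This paper shows that the phenomenon extends far beyond trees. The topology and the label histogram are replaced by two permutation groups of degree $n$, and the shuffle by a uniformly random bijection between their domains. The problem becomes double coset membership, for which only quasi-polynomial algorithms are known in general. We make a single assumption: neither group contains all the even permutations of a set of more than $n^{1-\varepsilon}$ points. For almost every bijection, a deterministic polynomial-time algorithm then computes the intersection of the two groups, as well as all the isomorphisms to any other bijection. No bound is required on the order or the composition factors of the groups.
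}

\section{Introduction}

\subsection{Context}

Aza\"is and Ingels \cite{AI} mine tree data for subtrees that coincide up to a renaming of their labels. The comparison on which their method rests, tree ciphering isomorphism, is as hard as graph isomorphism \cite{BC}. They nevertheless measure short running times when the labels are drawn or shuffled at random, and they expect a good average complexity. In such an experiment, the topology and the histogram are each well understood, in the sense that their symmetry groups are known. Only their relative position is random. This raises a general question: is isomorphism easy for \emph{any} two structures with known symmetries, once they are superposed at random?

In terms of permutation groups, the question concerns the typical complexity of double coset membership and coset intersection. These problems are at least as hard as graph isomorphism \cite{Luks93}. In practice they are solved by backtracking, and randomly conjugated groups are among the benchmarks \cite{JPWW}. In the worst case they take polynomial time for groups with bounded composition factors \cite{Luks82}, and quasi-polynomial time in general \cite{Babai16}. For graphs, the bound was recently lowered to $n^{O(\log n)}$ \cite{HJ} and $n^{o(\log n)}$ \cite{GI26}, and by Ye, Chu and Lin to $d^{O(\log d)}n^{O(1)}$ in maximum degree $d$ (see \cite[Appendix~Z]{GI26}).

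Polynomial bounds for random inputs are known in particular models, such as binomial random graphs \cite{BES,AKM,VZ}, random regular graphs \cite{Bollobas,IMMPTZ} and randomly perturbed graphs \cite{AKM}. We know of no such result in which the groups themselves are arbitrary.

\subsection{Background}

\begin{definition}
Let $G\leq\Sym(\Omega)$ and let $x,x'$ be two labellings of $\Omega$. An element $g\in G$ is a \emph{$G$-ciphering} from $x$ to $x'$ if there is a bijection $f$ between their alphabets such that $x'(u^g)=f(x(u))$ for all $u\in\Omega$.
\end{definition}

The tree cipherings of \cite{AI} correspond to the automorphism group of a tree. Other groups describe trees with partially ordered children, tables up to permutations of rows and columns, edge-labelled hypergraphs, or functions on a vector space up to a change of basis. The histogram can also be described by a group, which leads to a symmetric problem.

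\begin{definition}
Let $G\leq\Sym(\Omega)$ and $H\leq\Sym(\Omega')$, where the \emph{sides} $\Omega$ and $\Omega'$ are disjoint sets of size $n$. A \emph{matching} is a bijection $\pi:\Omega\to\Omega'$, seen as a set of $n$ edges. The group $K=G\times H$ acts on matchings, and we write $\Iso_K(\pi,\pi')=\{k\in K:\pi^k=\pi'\}$.
\end{definition}

The set $\Iso_K(\pi,\pi')$ is nonempty if and only if $\pi'$ belongs to the double coset $G\pi H$. It is in natural bijection with $\pi H\cap G\pi'$. For $\pi'=\pi$, it is the intersection of $G$ and $H$ once their domains are identified through $\pi$.

Two automorphism groups of trees, acting on leaves, give the isomorphism problem for tanglegrams. Two affine groups give the affine equivalence of S-boxes studied in cryptography \cite{BDBP}. The stabilisers of two partitions give the configuration model of random multigraphs.

\subsection{Objectives of the paper}

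We say that $G\leq\Sym(\Omega)$ is \emph{$\varepsilon$-admissible} if it contains no subgroup $\Alt(\Delta)$, fixing $\Omega\setminus\Delta$ pointwise, with $\#\Delta>n^{1-\varepsilon}$. The condition passes to subgroups. It holds for every group without a $3$-cycle, and also for groups such as $\Sym(2)\wr\Sym(n/2)$, whose composition factors are huge. Our aim is the following result.

\begin{theorem}\label{main}
For every $\varepsilon>0$ there is a deterministic polynomial-time algorithm which, given generators of two $\varepsilon$-admissible groups $G,H$ and a matching $\pi$, accepts or rejects $\pi$, with the following guarantees.
\begin{enumerate}
\item[(i)] If $\pi$ is accepted, then the algorithm computes $\Iso_{G\times H}(\pi,\pi')$ for every given matching $\pi'$.
\item[(ii)] A uniformly random $\pi$ is accepted with probability $1-o(1)$, uniformly in $G$ and $H$.
\end{enumerate}
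\end{theorem}

The second matching may depend on the first in any way. In particular, the theorem covers isomorphic pairs, for which an isomorphism has to be found.

\begin{corollary}
Let $G$ be $\varepsilon$-admissible. Let $x$ be a uniform shuffle of a labelling in which no label occurs more than $n^{1-\varepsilon}$ times and at most $n^{1-\varepsilon}$ labels occur exactly once. A randomised polynomial-time algorithm, which never gives a wrong answer, succeeds with probability $1-o(1)$ in computing all the $G$-cipherings from $x$ to any given $x'$.
\end{corollary}
\begin{proof}
Let $x_0$ be a fixed labelling of $\Omega'$ with the histogram of $x$, and $H$ the group that preserves its partition into label classes. If $\Alt(\Delta)\leq H$ and $\#\Delta\geq4$, then $\Delta$ lies in one class or consists of singleton classes. Hence $H$ is $\varepsilon$-admissible. Draw $\pi$ uniformly among the matchings with $x=x_0\circ\pi$, which makes $\pi$ uniform overall. If $x'$ has different multiplicities, there is no ciphering. Otherwise $x'=x_0\circ\pi'$ up to a renaming, and the cipherings are the first coordinates of $\Iso_{G\times H}(\pi,\pi')$.
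\end{proof}

\paragraph{Algorithm for matching isomorphism} As in \cite{AI}, deductions first shrink the search space, and the remainder is then explored. Here the search space is a subgroup of $K$. The successive subgroups depend on $G$ and $H$ only, and the matching merely selects their cosets. Each stage can therefore be analysed with an unconditioned uniform matching. The last subgroup may still have large alternating factors, but it is simple enough to be handled in the worst case.

\paragraph{Analysis on random matchings} Every deduction requires that two sets, fixed in advance, receive different colour histograms. We propagate the difference of their indicator functions through the matching, propagate canonical information from a few chosen points, and show that the two are unlikely to be orthogonal. The use of growing neighbourhoods goes back to Bollob\'as \cite{Bollobas}. Following the difference between two neighbourhoods and concluding by anticoncentration is the method of \cite{AKM}, and multidimensional anticoncentration by switchings appears in \cite{IMMPTZ}. We adapt these ideas to operators extracted from arbitrary groups.

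\paragraph{Scope} We do not know whether admissibility can be removed. It excludes bounded alphabets, and also histograms with linearly many unique labels, such as those simulated in \cite{AI}. The result holds with high probability and does not bound an expected running time. The exponent depends on $\varepsilon$ and is far too large for practical use. The proof relies on the classification of finite simple groups.

\medskip
Section~\ref{s:algo} describes the algorithm and proves Theorem~\ref{main}(i). Section~\ref{s:random} proves Theorem~\ref{main}(ii). Appendix~\ref{app:tame} treats the last subgroup, and Appendix~\ref{app:growth} contains two growth estimates.

\subsection{Notation and vocabulary}

\paragraph{Constants} We fix $\varepsilon<1$ and assume that $n$ is large, smaller instances being solved by brute force. \emph{Bounded} means bounded in terms of $\varepsilon$. We put
$$\eta=\min(\varepsilon,1/100),\qquad\theta=\eta/4,\qquad\gamma=\theta/10^6,$$
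and let $L$ be a fixed multiple of $4$ larger than $100/\gamma$. A set is \emph{large} if it has more than $n^{1-\eta}$ points, and \emph{small} otherwise. A probability is \emph{overwhelming} if it is at least $1-\exp(-n^c)$ for some $c=c(\varepsilon)>0$. Chernoff bounds are used without further mention.

\paragraph{Groups} Groups act on the right, and $G_u$ is the stabiliser of $u$. A coset is given by generators and a representative. A group acts on a set as a \emph{giant} if it induces the alternating or the symmetric group. Orbits, block systems, pointwise stabilisers, kernels of actions, minimal normal subgroups and elements with a prescribed action are computable in polynomial time \cite{Seress}. We also use the following facts.
\begin{enumerate}
\item[(F1)] \cite{Luks82} Within a coset of a group with composition factors of bounded order, one can compute in polynomial time the elements that carry one colouring to another, and the intersection with another coset. The isomorphisms between two connected rooted graphs of bounded degree form such a coset (or the empty set), which is computable in polynomial time.
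\item[(F2)] \cite[Theorems 5.2A and 5.2B]{DM} For fixed $r$ and large $m$, a subgroup of index less than $\binom mr$ in a giant of degree $m$ leaves a set of fewer than $r$ points invariant and acts as a giant on the rest.
\item[(F3)] \cite[Unaffected stabilizers theorem]{Babai16} Let $G\leq\Sym(\Omega)$ act as a giant on a set of size $m>\max(8,2+\log_2\#\Omega)$. Let $\Omega_0$ be the set of $u\in\Omega$ such that $G_u$ still acts as a giant on it. Then so does the pointwise stabiliser of $\Omega_0$.
\end{enumerate}

\section{Algorithm for matching isomorphism}\label{s:algo}

Definitions and statements are given for $G$ and apply equally to $H$.

\subsection{Incremental reduction of the group}

To \emph{reduce} $K$ to a subgroup $K'$ is to compute, for any $\pi'$, polynomially many cosets $K'k$ that cover $\Iso_K(\pi,\pi')$. This set is then the union of the sets $\Iso_{K'}(\pi,\pi'^{k^{-1}})\,k$. The first matching is never modified.

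\begin{deduction}\label{r1}
If $K'$ has polynomial index in $K$, reduce $K$ to $K'$ by listing all its cosets.
\end{deduction}

\paragraph{Colourings} A \emph{carrier} of $G$ is a $G$-invariant regular graph on a subset of $\Omega$, of valency between $1$ and $2n^{1-\eta}$. Suppose that some carriers of $G$ and $H$ have been selected, and let $\sigma$ be a tuple of points of $\Omega$, called \emph{seeds}. Colour each point of $\Omega\cup\Omega'$ by its orbit and by the positions at which it occurs in $\sigma$. Give one edge colour to $\pi$ and one to each carrier. We denote by $\chi(\pi,\sigma)$ the stable colouring produced by colour refinement, with canonical colour names. Every $k\in K$ carries $\chi(\pi,\sigma)$ to $\chi(\pi^k,\sigma^k)$.

\begin{definition}
A \emph{pattern} is a map $f:\Omega\to\mathbb N$. An \emph{$\ell$-family} is a $G$-invariant set of patterns in which two distinct patterns of the same orbit differ on at least $4\ell$ points. Its \emph{kernel} is the subgroup of $G$ that fixes every pattern. A colouring $\chi$ \emph{separates} the family if, within each orbit, the joint histograms of the pairs $(f,\chi)$ are pairwise distinct.
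\end{definition}

\begin{deduction}\label{r2}
If $\sigma$ has bounded length and $\chi(\pi,\sigma)$ separates a family of polynomial size, replace $G$ by the kernel of that family.
\end{deduction}

This is indeed a reduction. Try every candidate $\sigma'$ for the image of $\sigma$. An isomorphism that sends $\sigma$ to $\sigma'$ must send each pattern $f$ to the unique pattern of its orbit whose joint histogram with $\chi(\pi',\sigma')$ equals that of $f$ with $\chi(\pi,\sigma)$. This leaves at most one coset of the kernel.

\begin{lemma}\label{primitive}
There is a constant $m_0$ with the following property. For a primitive group of degree $m\geq m_0$ that is not a giant, one can compute in polynomial time an invariant set of at most $m^4$ patterns, on which the group acts faithfully, and any two of which differ on at least $(\sqrt m-1)/2$ points.
\end{lemma}
\begin{proof}
If the group is not $2$-transitive, let $f_u(v)$ be the number of the orbit of the pair $(u,v)$. The bound for the patterns $f_u$ is Babai's theorem on distinguishing sets \cite{Babai81}. For large $m$, the $2$-transitive groups fall into four cases \cite[Section 7.7]{DM}.
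\begin{itemize}
\item The order is at most $m^4$. Take the orbit of an injective pattern. Every nontrivial element moves at least $\sqrt m$ points \cite[Theorem 5.4A]{DM}.
\item The group is affine, of dimension $d\geq2$ over a prime field $\mathbb F_p$. Take the indicators of the affine hyperplanes. They differ on at least $2(p^{d-1}-p^{d-2})\geq\sqrt m$ points.
\item The socle is $\mathrm{PSL}(d,q)$, $d\geq3$, acting on a projective space. Take the indicators of the hyperplanes. They differ on $2q^{d-2}\geq\sqrt m$ points.
\item The group is $\mathrm{Sp}(2d,2)$, acting by affine maps on a level set of a nondegenerate quadratic form on $\mathbb F_2^{2d}$. Take the restrictions of the affine functions. They differ on at least $2^{2d-2}-2^{d-1}\geq\sqrt m$ points.
\end{itemize}
The vector space is the socle in the second case. In the last two cases, it is recovered in polynomial time by Kantor's algorithm for the natural module of a classical group \cite{Kantor}.
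\end{proof}

\paragraph{Cells} On each orbit of $G$, choose a maximal chain of block systems, from the whole orbit down to the points. Given a threshold $t\geq2$, the \emph{cells} are the smallest blocks of these chains that have at least $t$ points. The \emph{children} of a cell are the blocks of the next system that it contains. They have fewer than $t$ points, and the stabiliser of the cell acts primitively on them.

When Lemma~\ref{primitive} applies to this action, we lift its patterns to the points of the cell, with positive values, and extend them by $0$. We do so for one cell in each orbit and transport the result by $G$. This defines the \emph{patterns of a cell}. Patterns of different cells differ on all the points of both cells.

\subsection{Deductions from large orbits}

The first goal is to obtain carriers that cover almost every point.

\begin{definition}
A \emph{column} is a large orbit with a system of blocks of size $1$ or $2$ on which the group acts as a giant. The group $G$ is \emph{sparse} if there are vertex-disjoint carriers of valency at least $2$ that cover every large orbit which is not a column. It is \emph{split} if $\Omega$ contains $40\,000$ disjoint large invariant sets.
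\end{definition}

\begin{lemma}\label{dichotomy}
One can find in polynomial time a bounded set of points whose pointwise stabiliser is sparse or split.
\end{lemma}
\begin{proof}
Consider a large orbit $O$ and a point $u\in O$. Suppose that $G_u$ has exactly one large orbit $O^+$ in $O$, and that $O$ is not the vertex set of a carrier of valency at least $2$. Each small orbit of $G_u$ in $O\setminus\{u\}$ defines an undirected orbital graph on $O$, which is a carrier. It must be a perfect matching, and there can be at most one, since two of them would give valency $2$. Hence $O$ has blocks of size $1$ or $2$, and $O^+$ is $O$ without the block of $u$.

Repeat the argument with $G_u$ and $O^+$. Once the blocks have size $2$, they persist. If ten rounds take place, then five consecutive rounds have the same blocks, and the group at the first of them is $6$-transitive on these blocks. It is then a giant \cite[Section 7.3]{DM}. By (F2), a large orbit of a subgroup of polynomial index that lies inside a column is again a column. Thus, after fixing at most ten points, $O$ contains either no large orbit, or at least two, or exactly one that is a column or has a carrier of valency at least $2$.

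Maintain a list of disjoint large invariant sets, initially the large orbits, all unsettled. Take an unsettled set and, if it contains exactly one large orbit, apply the above. If the set now contains several large orbits, replace it by them. Otherwise declare it settled. Each round lengthens the list or settles a member. After a bounded number of rounds, either the list has $40\,000$ members or all its members are settled. In the second case the group is sparse, because carriers remain invariant and columns persist under the later stabilisers.
\end{proof}

\begin{proposition}\label{first}
For any $G$, one can compute in polynomial time an $n^{0.4}$-family of at most $2n^4$ patterns whose kernel is sparse.
\end{proposition}
\begin{proof}
Use the threshold $n^{0.45}$. Take the indicators of all cells, and the patterns of the large cells whose action is not a giant. A large cell with $m$ children of size $b$ has $m>n^{0.54}$, and its patterns differ on at least $b(\sqrt m-1)/2\geq\sqrt{bm}/4\geq4n^{0.4}$ points.

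A large orbit of the kernel lies in a large cell whose children are not all fixed. The action of this cell is therefore a giant. The kernel is normal, so it also acts as a giant on the children. The intersections of the orbit with the children are blocks of size less than $n^{0.45}$. If this size is at most $2$, the orbit is a column. Otherwise the cliques on these blocks form a carrier of valency at least $2$.
\end{proof}

\paragraph{Carriers of a sparse group} Let $G$ be sparse and $\varepsilon$-admissible. We select its carriers in two \emph{layers}, each made of vertex-disjoint graphs.

The first layer contains the carriers given by the definition. It also contains a clique on each remaining small orbit of size at least $3$, and cliques on unions of size $3$ or $4$ of the remaining orbits of size at most $2$. At most two points of the latter orbits are left over.

For the second layer, consider a column. By (F2), any subgroup of index at most $n$ either acts as a giant on its blocks, or fixes one block and acts as a giant on the others. The \emph{star} of a block $\beta$ is the set of all $u\in\Omega$ such that $G_u$ fixes $\beta$. The stars of a column are disjoint and have a common size, which is at most $2n^\eta$.

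\begin{lemma}
Every star has at least two points, and two columns whose stars meet have the same stars.
\end{lemma}
\begin{proof}
If the stars of a column $O$ were singletons, its blocks would be points, and $G_u$ would act as a giant on $O$ for every $u\notin O$. Then (F3) would give $\Alt(O)\leq G$, contradicting admissibility. Next, let $G_u$ fix blocks $\beta$ and $\beta'$ of two columns. The orbit of $\beta'$ under $G_\beta$ has size at most $|G_\beta:G_u|\leq2n^\eta$, so $G_\beta$ fixes $\beta'$ by the above alternative. By symmetry $G_\beta=G_{\beta'}$, and the stars coincide.
\end{proof}

The cliques on the stars form the second layer. A point is \emph{paired} if it belongs to a star of size $2$. Every paired point lies in a carrier. With at most two exceptions, every unpaired point lies in a carrier of valency at least $2$.

\subsection{Deductions from small blocks}

\begin{definition}
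A permutation group is \emph{tame} if it preserves a partition into sets of bounded size, called \emph{petals}, such that every orbit of petals is of one of two kinds. Either it is a single petal, or it has at least ten petals and, for any three of them, the group contains a \emph{rotation}: an element of order $3$ that permutes these three petals cyclically and fixes all other points.
\end{definition}

\begin{proposition}\label{second}
Let $G$ be sparse and $\varepsilon$-admissible, with $s$ unpaired points. One can compute in polynomial time an $L$-family of at most $3s^4$ patterns, all vanishing on the paired points, whose kernel is tame.
\end{proposition}
\begin{proof}
Fix a prime $p\geq m_0$ with $(\sqrt p-1)/2\geq4L$, and use the threshold $4L$. On an orbit of paired points, choose the chain through its intersections with the stars, so that the orbit is a single cell with giant action. Take the indicators of the other cells, and the patterns of the cells that have at least $p$ children and whose action is not a giant. Let $G^*$ be the kernel of these patterns.

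Call a cell \emph{active} if it has at least $p$ children and $G^*$ acts on them as a giant. In any other cell with at least $p$ children, $G^*$ fixes every child, by construction or by normality. Outside the active cells, $G^*$ therefore has bounded orbits and induces a group of order prime to $p$.

Put two active cells in the same \emph{class} if the actions of $G^*$ on their children are equivalent. The equivalence is then unique, and we call a union of corresponding children a petal. A subdirect product of nonabelian simple groups is a product of diagonal subgroups, and all automorphisms of $\Alt(m)$ are induced by $\Sym(m)$ for $m\geq7$. Apply this to the derived subgroup of $G^*$, noting that an equivalence for this normal subgroup is unique and so holds for $G^*$. It follows that the action of $G^*$ on the petals contains the direct product of the alternating groups of the classes.

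Suppose that a petal contains a paired point, from a block $\beta$, and another point $u$. Then $G^*_u$ fixes $\beta$, and by (F2) no other block. Since $G_u$ normalises $G^*_u$, it also fixes $\beta$. Thus $u$ lies in the star of $\beta$, and the petal has size at most $2$.

Complete the family with the indicators of the petals of size at least $4L$. These sets are disjoint, consist of unpaired points, and are permuted by $G$. The kernel $G^{**}$ fixes all the children in the classes concerned. It still induces the product of the alternating groups of the other classes.

Consider one of the latter classes with more than $2p$ petals, and choose any $p$ of them. Some element of $G^{**}$ permutes them cyclically and fixes every other petal. The subgroup that fixes all petals has order prime to $p$, so a power of this element has order $p$. That power is trivial on every child it fixes and outside the active cells. Its support is therefore the $p$ chosen petals. The commutator of two such elements, with exactly one petal in common, is a rotation, and its conjugates provide all triples. The points outside these classes lie in bounded orbits, which we take as single petals.
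\end{proof}

\subsection{Exploration of the remaining search space}

The direct product of two tame groups is tame. No randomness is needed from this point on.

\begin{proposition}\label{tame}
If $K$ is tame, with given petals, then $\Iso_K(\pi,\pi')$ is computable in polynomial time for all matchings $\pi$ and $\pi'$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:tame}.
\end{proof}

\subsection{Analysis of time-complexity}

\begin{algorithm}[ht]
\caption{\textsc{MatchingIsomorphism}}\label{algo}
\KwIn{$G,H,\pi,\pi'$}
Make each group sparse or split (Lemma~\ref{dichotomy}, Deduction Rule~\ref{r1})\;
Select the carriers of each sparse group, and build the family of Proposition~\ref{first} for each other group\;
\lIf{$\chi(\pi,\emptyset)$ does not separate these families}{reject $\pi$}\label{l1}
Apply Deduction Rule~\ref{r2}; both groups are now sparse\;
Select their carriers and build the families of Proposition~\ref{second}\;
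Search all $\sigma\in\Omega^{80\,000L}$ for one such that $\chi(\pi,\sigma)$ separates each of these families whose kernel has index greater than $n$\;
\lIf{there is none}{reject $\pi$}\label{l2}
Reduce both groups to the kernels (Deduction Rules~\ref{r2} and~\ref{r1})\;
Solve the resulting instances by Proposition~\ref{tame} and merge the cosets\;
\end{algorithm}

Algorithm~\ref{algo} performs a bounded number of reductions, each of which creates polynomially many instances. It thus runs in polynomial time. The rejection tests do not involve $\pi'$, and the output is exact whenever $\pi$ is accepted. This proves Theorem~\ref{main}(i). All the subgroups, carriers and families are constructed without looking at $\pi$.

\section{Analysis on random matchings}\label{s:random}

In this section $\pi$ is uniform, and we bound the probabilities of rejection at lines~\ref{l1} and~\ref{l2}.

\subsection{Concept}

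\paragraph{Tests} A \emph{test} of size $a$ is a pair $(A,B)$ of disjoint sets of $a$ points on the same side. It \emph{fails} if $A$ and $B$ have the same colour histogram. Let $f\neq f'$ belong to the same orbit of an $\ell$-family. By averaging, there is a set $I$ of values such that $A=\{f\in I,f'\notin I\}$ has at least $\ell$ points. The set $B=\{f'\in I,f\notin I\}$ has the same size. If $f$ and $f'$ have the same joint histogram with the colouring, then $(A,B)$ fails. It is therefore enough to control $O(n^8)$ tests that are fixed in advance. At line~\ref{l2}, a side with $s$ unpaired points has $O(s^8)$ tests, all made of unpaired points.

\paragraph{Canonical and hidden vectors} On each side, let $U$ be the space of rational functions that are constant on colour classes. The matching exchanges the two spaces. Since the colouring is stable, the Laplacian matrix of any carrier preserves $U$. This matrix is symmetric and annihilates constants, so it also preserves $U^\perp+\mathbb Q\mathbf 1$.

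We reveal the edges of $\pi$ gradually. A point is \emph{free} if its edge has not been revealed, and the free points are always matched uniformly. A \emph{vector} is an integer function on one side that is determined by the revealed edges and the seeds. It is \emph{canonical} if it belongs to $U$ however the matching is completed. A set is canonical if its indicator is. The event that a vector belongs to $U^\perp+\mathbb Q\mathbf 1$ is expressed by saying that it is \emph{hidden}. If $(A,B)$ fails, then $\mathbf 1_A-\mathbf 1_B$ is hidden.

\paragraph{Weight and steps} Suppose that each side is partitioned into a bounded number of canonical sets, called \emph{parts}. Unless stated otherwise, there is one part per side. The \emph{weight} of a vector is the least number of free points on which it differs from a function that is constant on each part.

A \emph{step} transforms a vector $w$ of weight $k$ as follows. Subtract a function constant on the parts, so that $w$ is nonzero on exactly $k$ free points. Reveal the edges of these points. The image $\pi w$ on the other side is now known, and we apply to it a sum of Laplacians of carriers. Steps preserve canonical vectors. With one part per side, they also send hidden vectors to hidden vectors.

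\subsection{Growth of vectors}

A \emph{band} of valency $v$ is a union of carriers of one layer whose valencies lie in $[v,2v)$. We identify it with its vertex set $S$ and denote its Laplacian by $\mathcal L_S$.

\begin{lemma}\label{bulk}
Suppose that at most $n^{1-\theta/2}$ edges are revealed. Let $w$ be nonzero on $k\geq n^{\eta/2}$ free points, and let $S$ be a band of valency $v$ on the other side, with $\#S\geq n^{1-\theta/7}$. Reveal the edges of a prescribed set of at most $n/200$ points that contains these $k$ points. With overwhelming probability, $\mathcal L_S\pi w$ has weight at least
$$\tfrac1{10}\,n^{-\theta/7}\min(kv,n^{1-\theta/2}).$$
\end{lemma}

\begin{lemma}\label{explore}
Suppose that both groups are sparse, with more than $n^{1-\gamma}$ unpaired points in total, and that at most $n^{1-\theta/2}/2$ edges are revealed. Let $w$ have weight at least $L/2$, and let $\sqrt n\leq t\leq n^{1-\theta}$. Except with probability $O(n^{-25})$, a sequence of steps leads from $w$ to a vector of weight at least $t$, while revealing at most $tn^{6\gamma}$ edges.
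\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{bulk} and~\ref{explore}]
See Appendix~\ref{app:growth}.
\end{proof}

\subsection{Detection of a vector of high weight}

\begin{lemma}\label{detect}
Suppose that at most $n^{1-\theta/2}$ edges are revealed, that $w$ has weight at least $n^{0.4}$, and that one side contains $40\,000$ disjoint canonical sets, each with at least $n^{1-\eta}$ free points. If this is the side of $w$, suppose also that the group of the other side is sparse. Then $w$ is hidden with probability $O(n^{-10})$.
\end{lemma}
\begin{proof}
We first construct canonical vectors $g_1,\dots,g_{100}$ on the side opposite to $w$, such that every nontrivial rational combination of them has weight at least $n^{1-2\eta}$, while $w$ keeps weight at least $n^{0.4}/2$. If the sets lie on the opposite side, the indicators of $100$ of them will do.

Otherwise, arrange the sets in $400$ groups of $100$, and take two groups whose unions $M$ and $M'$ have at most $n/200$ points. If $w$ were constant outside $M$, and also outside $M'$, each time up to fewer than $n^{0.4}/2$ free points, then the two constants would agree and $w$ would have weight less than $n^{0.4}$. We may thus assume that $w$ keeps weight at least $n^{0.4}/2$ when the edges of $M=M_1\cup\dots\cup M_{100}$ are revealed.

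Reveal them and put $g_i=\mathcal L_S\pi\mathbf 1_{M_i}$, where $S$ is a largest band of the other side. The carriers cover all but two points, so $\#S\geq n/(3\log_2n)$. By Lemma~\ref{bulk}, each fixed nontrivial combination has weight at least $n^{1-2\eta}$ with overwhelming probability. The entries of the $g_i$ are at most $n$ in absolute value. By Cramer's rule, if some nontrivial combination is constant on a nonempty set, then so is one whose coefficients are integers of size $n^{O(1)}$. A union bound over these combinations completes the construction.

Write $g=(g_1,\dots,g_{100})$. Every affine hyperplane of $\mathbb Q^{100}$ misses $g(y)$ for at least $n^{1-2\eta}$ free points $y$. If $w$ is hidden, then
\begin{equation}\label{orth}
\sum_u w(u)\,g(\pi(u))=\frac1n\Big(\sum_u w(u)\Big)\Big(\sum_y g(y)\Big),
\end{equation}
and the right-hand side is already known.

Choose greedily $\lfloor n^{0.3}\rfloor$ disjoint pairs $\{u,u'\}$ of free points with $w(u)\neq w(u')$, and draw their images $y,y'$ one pair at a time. Whatever the past, $g(y)-g(y')$ avoids a prescribed proper subspace with probability at least $n^{-2\eta}/2$. With overwhelming probability, these differences thus contain $r=\lceil n^{0.2}\rceil$ disjoint bases of $\mathbb Q^{100}$.

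Condition on the unordered images of the pairs in these bases, and on all other edges. The left-hand side of \eqref{orth} becomes a constant plus $\sum_j\xi_jz_j$, where the $\xi_j$ are independent fair bits and the integer vectors $z_j$ form $r$ bases. We conclude by the Fourier argument of Hal\'asz \cite{Halasz}, in the form used in \cite{FJZ}. Let $\varphi(t)=|1+\mathrm e(t)|/2$, where $\mathrm e$ is the standard character of $\mathbb R/\mathbb Z$. For each basis, the map $t\mapsto(\langle t,z_j\rangle)_j$ preserves the uniform measure on $(\mathbb R/\mathbb Z)^{100}$. By H\"older's inequality, the probability of any given value is at most
$$\int\prod_j\varphi(\langle t,z_j\rangle)\,dt\leq\Big(\int_0^1\varphi(t)^r\,dt\Big)^{100}\leq r^{-50}\leq n^{-10}.\qedhere$$
\end{proof}

\subsection{Probability of rejection}

\begin{proposition}\label{p1}
Rejection at line~\ref{l1} has probability $O(1/n)$.
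\end{proposition}
\begin{proof}
A test $(A,B)$ lies on the side of a split group, and $\mathbf 1_A-\mathbf 1_B$ has weight at least $n^{0.4}$. Invariant sets are canonical. If the other group is split, apply Lemma~\ref{detect} with its invariant sets. Otherwise it is sparse, and the lemma applies with the invariant sets on the side of the test. A union bound over the tests concludes.
\end{proof}

\begin{proposition}\label{p2}
If there are more than $n^{1-\gamma}$ unpaired points in total, then rejection at line~\ref{l2} has probability $O(1/n)$.
\end{proposition}
\begin{proof}
Draw the seeds uniformly and independently, and fix a test $(A,B)$. Put $t_j=n^{1-\theta-7\gamma j}$ for $0\leq j\leq80\,000$, so that $t_j\geq n^{1-2\theta}$. Starting from $\mathbf 1_A-\mathbf 1_B$, Lemma~\ref{explore} gives a vector $w$ of weight at least $t_0$, which is hidden if the test fails.

We now refine the partitions, one part at a time. In round $j\geq1$, take the indicator of the next $L$ seeds. This vector is canonical. Each seed has probability at most $n^{-\theta/5}$ of being repeated, not free, or in a part with fewer than $n^{1-\theta/4}$ free points. The weight is therefore at least $L/2$, except with probability $O(n^{-25})$. Lemma~\ref{explore} then gives a canonical vector of weight at least $t_j$ relative to the current parts.

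Some part contributes $\Omega(t_j)$ to this weight. Grouping the level sets of the vector divides that part into two canonical sets with $\Omega(t_j)$ free points each. Indeed, either one level set holds a third of its free points, or a union of level sets holds between one and two thirds of them.

The rounds after round $j$ reveal only $O(t_jn^{-\gamma})$ edges, and at most $O(n^{1-\theta+6\gamma})$ edges are revealed overall. At the end, one side has at least $40\,000$ parts, each with at least $n^{1-\eta}$ free points. Relative to the trivial partition, $w$ still has weight at least $t_0/2$. By Lemma~\ref{detect}, the test fails with probability $O(n^{-10})$.

With probability $1-O(1/n)$ over $\pi$ and the seeds, no test fails. In particular, suitable seeds exist for all but a fraction $O(1/n)$ of the matchings.
\end{proof}

When nearly all points are paired, vectors do not grow. The superposition then consists of long paths, whose lengths provide the required colours.

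\begin{proposition}\label{p3}
If there are at most $n^{1-\gamma}$ unpaired points in total, then rejection at line~\ref{l2} has probability $o(1)$.
\end{proposition}
\begin{proof}
By symmetry, consider the side $\Omega$, with $s$ unpaired points. If $s\leq\log\log n$, the kernel of its family has index at most $s!\leq n$, and nothing is required. Assume $s>\log\log n$.

The edges of $\pi$ and the stars of size $2$ form disjoint cycles and paths, and the ends of the paths are the unpaired points. The colour of an end determines the length of its path. Follow the edges from a paired point of $\Omega$. At each return to $\Omega$, there is one way to close a cycle and there are $s$ ways to reach an end. The point thus lies on a cycle with probability at most $1/(s+1)$. With probability $1-O(1/s)$, at least $n/2$ edges of $\pi$ lie on paths.

Let $\kappa$ be the pairing of the ends. A path contains $2j+1$ or $2j+2$ edges of $\pi$ for some $j\geq0$, the parity being determined by $\kappa$. Let $J$ be the sum of these numbers $j$, so that $J\geq n/5$ on the above event. Given $\kappa$ and $J$, the numbers $j$ are uniform among the nonnegative sequences with sum $J$. Indeed, every such sequence uses the same number of stars on each side, and so arises from the same number of matchings.

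Fix a test $(A,B)$ of size $a$, where $L\leq a\leq s/2$. The law of $\kappa$ is invariant under permutations of the ends in $\Omega$. Hence the probability that at least $a-L/2$ points of $A$ are joined to $B$ is at most
$$a^{L/2}\prod_{0\leq i<a-L/2}\frac{a-i}{s-2i-1}=O(s^{-L/4}).$$
For $a\geq s^{1/10}$ this holds because every factor is at most $2/3$. For $a<s^{1/10}$ it holds because there are at least $L/2$ factors, each at most $2s^{-9/10}$.

Outside this event, we can choose from $\kappa$ a set of $h=L/4$ paths with an end in $A$ and no end in $B$. Condition on $\kappa$ and on $J\geq n/5$, and let $J_0$ be the sum of their numbers $j$. In a uniform sequence of $t\geq2$ nonnegative terms with sum $J'$, a term takes a given value with probability at most $t/J'$. Applying this successively to $h-1$ of the paths gives
$$\mathbb P(J_0\leq n^{\gamma/2})=O(n^{-\gamma(h-1)/2}).$$

Finally, condition on the lengths of all the other paths, with $J_0>n^{\gamma/2}$. If the test fails, then $A$ and $B$ have the same histogram of lengths, which prescribes the set of lengths of the $h$ chosen paths. This leaves at most $h^h$ sequences out of at least $(J_0/h)^{h-1}$, and gives the same bound. Since $\gamma(h-1)/2\geq12$, a union bound over the $O(s^8)$ tests concludes.
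\end{proof}

Propositions~\ref{p1}, \ref{p2} and~\ref{p3} prove Theorem~\ref{main}(ii).

\appendix

\section{Isomorphism under a tame group}\label{app:tame}

This appendix proves Proposition~\ref{tame}. We enlarge $K$ so that its petals can be moved independently, solve the problem in the larger group, and then return to $K$.

\subsection{Preliminaries}

Let $O$ be an orbit of $m\geq10$ petals, and $N_O\trianglelefteq K$ the group generated by its rotations. These can be listed by membership tests, since their supports are bounded. Call a bijection between two petals of $O$ \emph{inner} if it is induced by an element of $N_O$. Let $M_O$ consist of all permutations that map the petals of $O$ to one another by inner bijections and fix all other points. It is normalised by $K$. If we identify every petal with the first one by an inner bijection, then $M_O=D\wr\Sym(m)$, where $D$ is the group of inner permutations of the first petal.

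\begin{lemma}
$N_O$ is a normal subgroup of bounded index in $M_O$.
\end{lemma}
\begin{proof}
We show that $N_O$ is the kernel of the homomorphism $M_O\to D/[D,D]\times\{\pm1\}$ given by the product of the coordinates and the sign. Rotations belong to this kernel.

Let $g\in N_O$ move points in at most six petals, and let it send petal $j$ to petal $j'$. Take a rotation $t$ that acts as $j\to a\to b\to j$, where $a$ and $b$ avoid the support of $g$. Then $t\,(g^{-1}tg)^{-1}$ agrees with $g$ on $j$ and moves points only in $j$, $j'$ and $b$. The bijections induced by elements of $N_O$ supported on three petals are thus closed under composition. They include those induced by rotations, and hence all inner bijections.

Taking $j=j'=1$, every $d\in D$ is induced by an element of $N_O$ that is supported on petal $1$ and one other petal $b$, and that fixes both setwise. Conjugating by rotations makes $b$ arbitrary. Commutators of such elements, for two different values of $b$, give $[D,D]$ on petal $1$ alone, and then on any petal. So $N_O$ contains all the elements of $D^m$ whose product lies in $[D,D]$. It also induces $\Alt(m)$, and is therefore the whole kernel.
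\end{proof}

Put $N=\prod_ON_O$, $M=\prod_OM_O$ and $\hat K=MK$. Let $\hat K^O$ be the group induced on the points of $O$. It preserves the set of inner bijections. Hence an element that fixes every petal, and fixes the first one pointwise, belongs to $M_O$. Thus $\hat K^O/M_O$ and $\hat K^O/N_O$ have bounded order.

The group $Q=\hat K/M$ acts faithfully on the union of the single petals and the coset spaces $\hat K^O/M_O$. All orbits of this action are bounded. The same holds for $\hat K/N$, with the spaces $\hat K^O/N_O$.

The next lemma is close to a special case of the results of \cite{SW} on sets of cosets. We give a direct proof by Luks's recursion.

\begin{lemma}\label{multiset}
Let a permutation group $Q$ with bounded orbits also act on a set $T$. Suppose that two multisets of elements of $T$ are given, together with the set of elements of $Q$ that carry any one member to any other. Then the elements of $Q$ that carry the first multiset to the second are computable in polynomial time.
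\end{lemma}
\begin{proof}
We solve the problem within a coset of a subgroup $R\leq Q$. After translating the second multiset, we may assume that this coset is $R$. By (F1), we can find the elements of $R$ that carry one member to another. Divide the multisets according to $R$-orbits, and treat each orbit within the coset returned by the previous one.

Consider one orbit, containing $t$ members of each multiset (unequal numbers give the empty set). The answer is immediate if $t\leq1$ or if the orbit is a point. Otherwise let $A<R$ be the stabiliser of a member, and let $R_i$ be the subgroup of $R$ that fixes pointwise the first $i$ orbits of the permutation domain of $Q$. For the least $i$ with $AR_i\neq R$, the index of $AR_i$ is at most $|R_{i-1}:R_i|$. The $R_i$-orbits thus form a system with a bounded number of blocks, at least two.

If a block holds more than half of the first multiset, it must be sent to the block that holds more than half of the second. We continue in the corresponding coset of its stabiliser. Otherwise we try every coset of the kernel of the action on the blocks, after which each orbit holds at most $t/2$ members. Thus every branching has bounded width and halves $t$, and every other step divides the members or passes to a proper subgroup. The recursion has polynomial size.
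\end{proof}

\subsection{Proof of Proposition~\ref{tame}}

The cliques on the petals and the edges of a matching form a graph of bounded degree, with two edge colours. The \emph{type} of one of its connected components is its orbit under $M$. The group $Q$ acts on types.

Call a bijection between two petals \emph{compatible} with $q\in Q$ if it is induced by an element of $\hat K$ lying over $q$. Since each $M_O$ is a full wreath product, any injective map on a union of petals, made of bijections compatible with $q$, extends to an element of $\hat K$ over $q$. Consequently, some element over $q$ carries $\pi$ to $\pi'$ if and only if $q$ carries the multiset of types of $\pi$ to that of $\pi'$.

Take two components, and try every image for one point of the first. By (F1), the pairs $(\phi,q)$, where $\phi$ is an isomorphism between the components with that image and $q\in Q$, form a coset of a group with bounded composition factors. Compatibility is the preservation of a colouring of tuples of bounded length. Indeed, colour by its $\hat K$-orbit every tuple made of an enumeration of a petal of $O$ and a point of $\hat K^O/M_O$, and require that $\phi$ and $q$ agree on single petals. So (F1) yields all compatible pairs, and hence all $q$ that carry one type to the other.

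Lemma~\ref{multiset} now gives the image of $\Iso_{\hat K}(\pi,\pi')$ in $Q$. Its representative and its generators are lifted by pairing off the components and choosing compatible isomorphisms. The stabiliser of $\pi$ in $M$ is generated by the automorphisms of single components that are compatible with the identity, and by exchanges of two components of the same type. This determines $\Iso_{\hat K}(\pi,\pi')$.

Finally, $N\leq K$, and $\hat K/N$ acts faithfully with bounded orbits. By (F1), we can intersect the images of $\Iso_{\hat K}(\pi,\pi')$ and of $K$ in this action. The preimage of the result in $\Iso_{\hat K}(\pi,\pi')$ is $\Iso_K(\pi,\pi')$.\qed

\section{Evolution of the weight}\label{app:growth}

\subsection{Preliminaries}

The result of a step includes the contribution of the edges revealed earlier, over which we have no control. We eliminate it by comparing two independent copies of the step, in the spirit of decoupling \cite{CTV}.

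Let $\Gamma$ be the sum of the carriers used in the step. Each vertex $u$ of $\Gamma$ is assigned a nonempty set $N(u)$ of \emph{designated} neighbours. Choose $k_0$ free points where $w\neq0$, such that $k_0$ times the maximum degree of $\Gamma$ is $O(n^{1-\theta/2})$. Reveal first all the other edges of the step. Then draw the images of the $k_0$ chosen points twice, independently. This gives $2k_0$ \emph{placed} points and two resulting vectors. Their weights $W$ and $W'$ are independent with the same law, so that
\begin{equation}\label{square}
\mathbb P(W\leq x)^2\leq\mathbb P(W+W'\leq2x).
\end{equation}

A part is \emph{major} if it has at least $n^{1-\theta/4}$ free points. List the placed points in a fixed order. For a placed point $u$, call a point \emph{blocked} if it is not a free point of a major part, or if it is equal or adjacent to an earlier placed point. Apart from the points that are not free, only $O(n^{1-\theta/4})$ points are blocked. We say that a vertex $u$ of $\Gamma$ is \emph{bad} for this order if at least a quarter of $N(u)$ is blocked. It is \emph{good} if it is bad neither for this order nor for the reverse one. In each of the two orders, a placed point is uniform, given the earlier ones, on the free points with at most $k_0$ exceptions.

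\begin{lemma}\label{private}
$W+W'\geq\min\Big(\frac12n^{1-\theta/4},\ \sum_{u\text{ good}}\big(\lfloor\#N(u)/2\rfloor+1\big)\Big)$.
\end{lemma}
\begin{proof}
Among the points that stay free in both copies, the difference of the two vectors agrees, with at most $W+W'$ exceptions, with a function $c$ that is constant on parts. This difference vanishes on the points adjacent to no placed point. If $c$ is nonzero on a major part, we obtain the first bound. Otherwise, every free, unplaced point of a major part that is adjacent to exactly one placed point is an exception. If $u$ is good, more than half of $N(u)$ consists of such points, and they are distinct for distinct $u$.
\end{proof}

\subsection{Proof of Lemma~\ref{bulk}}

Let $\Gamma$ be the band $S$, designate all neighbours, and take $k_0=\min(k,\lfloor n^{1-\theta/2}/v\rfloor)\geq n^{\eta/2}$. After the other edges have been revealed, at least $99\%$ of $S$ is free, with overwhelming probability. The blocked set $Z$ then always satisfies $\#(Z\cap S)\leq\#S/90$. Since the carriers are regular,
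$$\sum_{u\in S}\frac{\#(N(u)\cap Z)}{\#N(u)}=\#(Z\cap S),$$
so that at most $4\#S/90$ positions are bad.

In either order, a placed point therefore falls in $S$ with conditional probability at least $0.9\,\#S/n$, and is bad with conditional probability at most $0.1\,\#S/n$. As $k_0\#S/n\geq n^{\eta/4}$, at least $k_0\#S/n$ of the $2k_0$ points are good, with overwhelming probability. By Lemma~\ref{private},
$$W+W'\geq\frac{k_0v\,\#S}{2n}\geq\tfrac14\,n^{-\theta/7}\min(kv,n^{1-\theta/2}),$$
and \eqref{square} concludes.\qed

\subsection{Proof of Lemma~\ref{explore}}

One side, which we call \emph{branching}, has at least $n^{1-\gamma}/2$ unpaired points. Consider a step from a vector of weight $k$, with $1\leq k<t$. Call a carrier of the arrival side \emph{heavy} if its valency exceeds $n^{1-\theta/2}/k$, and \emph{light} otherwise.

\paragraph{Many heavy points} Suppose that heavy carriers cover more than $n^{1-\theta/8}$ points. Then $k\geq n^{\eta/2}$, and there is a band of size at least $n^{1-\theta/7}$ whose valency $v$ satisfies $kv\geq n^{1-\theta/2}$. We apply its Laplacian. By Lemma~\ref{bulk}, the new weight exceeds $n^{1-\theta}\geq t$ with overwhelming probability, and we stop.

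\paragraph{Few heavy points} Otherwise, let $\Gamma$ be the sum of all light carriers, and take $k_0=k$. By K\"onig's theorem, a regular graph has a permutation $a$ of its vertices such that $a(u)$ is adjacent to $u$ for all $u$. If its valency is at least $2$, it has a second such permutation $b$, with $b(u)\neq a(u)$ for all $u$. For each vertex $u$ of $\Gamma$, choose a light carrier that contains it, of valency at least $2$ if possible. Put $N(u)=\{a(u),b(u)\}$ or $N(u)=\{a(u)\}$ accordingly.

No point is designated more than four times. Counting the points outside $\Gamma$ as bad, a placed point is thus bad for a given order with conditional probability at most $n^{-\theta/9}\leq n^{-16\gamma}$. On the branching side, it has two designated neighbours with conditional probability at least $n^{-\gamma}/4$. By Lemma~\ref{private}, $W+W'$ is at least the sum of $\#N(u)$ over the good points. We distinguish two ranges.

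\emph{Low weight.} Let $k\leq n^{3\gamma}$ and $j\geq1$. If $W+W'\leq2k-2j$, then at least $j$ points are bad for one of the two orders. This has probability at most $2(2kn^{-16\gamma})^j\leq n^{-12\gamma j}$. By \eqref{square}, the weight drops by $j$ or more with probability at most $n^{-6\gamma j}$.

On the branching side, $W+W'>2k$ as soon as no point is bad and one has two designated neighbours. This has probability at least $n^{-\gamma}/5$. By \eqref{square}, the weight then increases with probability at least $n^{-\gamma}/10$.

Run at most $n^{5\gamma}$ steps, stopping if the weight leaves $[1,n^{3\gamma}]$. The sum of all drops reaches $L/4$ with probability at most $(n^{5\gamma}n^{-6\gamma})^{L/4}\leq n^{-25}$. Otherwise the weight stays positive, and it exceeds $n^{3\gamma}$ after at most $n^{3\gamma}+L$ increases. Every other step arrives on the branching side, so this happens in time with overwhelming probability.

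\emph{High weight.} Let $k\geq n^{3\gamma}/2$. With overwhelming probability, at most $kn^{-2\gamma}$ points are bad for each order and, on the branching side, at least $kn^{-\gamma}/3$ points have two designated neighbours. By \eqref{square}, with overwhelming probability, the new weight is at least $k(1-n^{-2\gamma})$ on either side, and at least $k(1+n^{-\gamma}/7)$ on the branching side. Two consecutive steps thus multiply the weight by at least $1+n^{-\gamma}/8$, and $t$ is reached after $O(n^\gamma\log n)$ further steps.

Altogether there are at most $2n^{5\gamma}$ steps, and each reveals fewer than $t$ edges.\qed

\end{document}
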